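# Densest Packings Can Have Rattlers: Bounds on the Mean Nearest Neighbor Distance in Normed Spaces

Claude

*Autonomous unpublished manuscript*

In every dimension $n\ge 260$ we construct a smooth, strictly convex norm for which every densest packing of equal balls has a positive proportion of rattlers. These are balls that can be displaced slightly so as to clear all the others by a fixed margin. For this norm the power-weighted mean nearest neighbor distance can exceed its close-packing value, and its equilibrium expectation stays bounded away from the contact value however high the pressure. In the opposite direction, we prove a lower bound in terms of the pressure for equilibrium hard spheres on a torus, valid for every norm, density and number of particles.

Keywords: nearest neighbor distances, densest packings, rattlers, hard spheres, Minkowski arrangements

## 1. Introduction

Let $\|\cdot\|$ be a norm on $\mathbb R^n$ whose unit ball has Lebesgue measure $V$. For points $X_1,\dots,X_M$, let $d_{i,k}$ be the distance from $X_i$ to its $k$-th nearest neighbor, and put $\delta_{M,k,\alpha}=M^{-1}\sum_i d_{i,k}^\alpha$. Liitiäinen *et al.* (2008) proved, for the $l^p$-norms and $0<\alpha<n$, that all configurations in a unit cube satisfy

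$$\delta_{M,k,\alpha}\le (1+o(1))\Big(\frac{2^nk}{VM}\Big)^{\alpha/n}.\tag{1.1}$$

Their volume argument applies to any norm. For $k=1$ it is related to a bound of Tewari & Gokhale (2004).

There is an obvious candidate for the sharp form of (1.1). Call a set a *packing* if its points are at mutual distance at least one. Its *density* is the limiting number of points per unit volume in $[-L/2,L/2]^n$, when this limit exists. The largest density $\rho^*$ is attained (Groemer 1963), and $\rho^*\le 2^n/V$. Rescaling a densest packing and repeating each point $k$ times suggests that

$$\sup\delta_{M,k,\alpha}\sim (k\rho^*/M)^{\alpha/n}.\tag{1.2}$$

This would mean that nothing is gained by making the distances unequal.

The open balls $B(X_i,d_{i,1})$ form a *Minkowski arrangement*: none contains the center of another. Fejes Tóth (1965) showed that among such arrangements of Euclidean discs, with radii bounded above and below, the congruent hexagonal one is densest. This supports (1.2). Upper bounds in higher dimensions and for general norms appear in Böröczky & Szabó (2004) and Kadlicskó & Lángi (2021).

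We show that (1.2) fails in general, because a densest packing need not be tight. Call a point $a$ of a packing an *$\eta$-rattler* if some $a'$ with $\|a'-a\|\le 1/10$ is at distance at least $1+\eta$ from every point of the packing other than $a$.

**Theorem 1.1.** *For every $n\ge260$ there are a smooth, strictly convex norm on $\mathbb R^n$ and a number $0<\eta<1/2$ with the following property. In every packing of density greater than $(1-\eta)\rho^*$, the lower limiting proportion of $\eta$-rattlers is at least $1/300$.*

**Corollary 1.2.** *For this norm, some packing of density $\rho^*$ has a positive proportion of points with nearest neighbor distance at least $1+\eta$. Moreover, for all $k\ge1$ and $\alpha>0$,*

$$\liminf_{M\to\infty}M^{\alpha/n}\sup\delta_{M,k,\alpha}>(k\rho^*)^{\alpha/n},$$

*where the supremum is over $M$ points in the unit cube.*

Rattlers are familiar in finite containers and in disordered packings; see Torquato & Stillinger (2010). We know of no earlier convex body for which they are proved to occur, in positive proportion, in the densest translative packings of the whole space. In the plane, every norm has a densest packing that is a lattice (Rogers 1951).

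Our second subject is a question posed by Liitiäinen *et al.* (2008): does their lower bound for independent samples have a counterpart for hard spheres, and how tight can it be? Take $M\ge2$ independent uniform points on $\mathbb R^n/L\mathbb Z^n$, where the nonzero periods have norm greater than two. Let $\Psi(r)$ be the probability that all their distances are at least $r$, and assume $\Psi(1)>0$. Conditioning on this event for $r=1$ gives the equilibrium hard sphere system. Its pressure, divided by that of the ideal gas, is

$$Z=1-\frac{\Psi'(1+)}{nM\Psi(1)}.$$

**Theorem 1.3.** *Consider the equilibrium system, and let $\alpha>0$.*

*(i) For every norm,*

$$E[d_{i,1}^\alpha]\ge\int_0^1\Big(1+\frac{s}{2(Z-1)}\Big)^{\alpha/n}ds.$$

*Equality holds for $M=2$ in the maximum norm.*

*(ii) For the norm of Theorem 1.1 there is $c>0$, independent of $M$ and $L$, such that $E[d_{i,1}^\alpha]\ge1+c$ whenever $M/L^n>(1-\eta)\rho^*$.*

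For isotropic Euclidean equilibrium systems, Torquato (1995) derived the upper bound $E[d_{i,1}]\le1+1/(2n(Z-1))$ from an assumed monotonicity property of a conditional pair distribution. For large $Z$, part (i) gives half of this gap as a lower bound. Part (ii) shows that for general norms there is no upper bound tending to one as $Z\to\infty$.

The norm in Theorem 1.1 is built for the purpose, and we do not decide the Euclidean versions of (1.2) or of Torquato's bound. Its unit ball is a small perturbation of a polytope that tiles space in many ways. The perturbation selects one tiling (Sections 2 and 3). Part of that tiling forms a rigid frame which fixes the density, and the frame contains cages slightly larger than the balls inside them (Section 4).

## 2. A Geometric Construction

### (*a*) *The Tile*

Put $m=n-2$ and $H=\{x\in\mathbb R^m:\sum x_i=0\}$, and identify $\mathbb R^n$ with $H\times\mathbb R^3$. Let $f_i$ be the orthogonal projection to $H$ of the $i$-th unit vector. These vectors generate the lattice $\Lambda=A_{m-1}^*$. For a nonempty proper subset $S\subset\{1,\dots,m\}$ write

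$$f_S=\sum_{i\in S}f_i,\qquad x(S)=\langle x,f_S\rangle,\qquad h_S=|f_S|^2 .$$

The Voronoi cell of $\Lambda$ is the permutohedron $P=\{x:x(S)\le h_S/2\text{ for all }S\}$ (Conway & Sloane 1999). We use the following standard facts. Each $S$ gives a facet, symmetric about $f_S/2$. The nonzero lattice points of $2P$ are the $f_S$. The ridges, or faces of codimension two, correspond to ordered partitions of the indices into three nonempty sets.

The next lemma is a version of the belt argument for space-filling polytopes (see McMullen 1980). We identify a tiling with its set of centers.

**Lemma 2.1.** *Every tiling of $H$ by translates of $P$ is a translate of $\Lambda$.*

*Proof.* Consider a ridge of a tile, with partition $(S_1,S_2,S_3)$. A generic point of this ridge lies, for each tile containing it, in the relative interior of a parallel ridge or of a facet parallel to the ridge. Project by $x\mapsto(x(S_1),x(S_2),x(S_3))$ to a plane. The tangent cones of these tiles become angles of $120^\circ$ and $180^\circ$ respectively. They add up to $360^\circ$ and one is $120^\circ$, so all are. Thus a generic point of a ridge is never in the relative interior of a facet.

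If opposite facets of two tiles overlapped without coinciding, the boundary of one would meet the relative interior of the other, a contradiction. Hence each center $x$ has the neighbors $x+f_S$. □

Let $Q=P\times[-1/2,1/2]^3$ and $\rho_0=1/\lambda(Q)$, where $\lambda$ is Lebesgue measure. From now on, a *tiling* of $\mathbb R^n$ is one by translates of $Q$. The tile centered at $(x,t)$ has the *cube* $t+[-1/2,1/2]^3$. The planes containing the facets of these cubes are *walls*.

If $z\in\mathbb R^3$ is on no wall, the tiles whose cubes contain $z$ form the *slice* at $z$. By Lemma 2.1 their centers can be written $(x_0+u,t_u)$, $u\in\Lambda$. An ordered pair of centers with difference $(f_S,v)$, $v\in(-1,1)^3$, is a *contact of type $S$ with offset $v$*.

Choose $q$ coprime to $6$ with $m\le35q<m+140$. Give weight two to $35q-m$ of the indices and weight one to the rest. The total weight is $35q$, so sending each $f_i$ to its weight defines a homomorphism $\pi:\Lambda\to\mathbb Z_{35}$. At least $m-139\ge119$ indices have weight one. For $j=1,2,3$, let $\mathcal F_j$ consist of the sets of weight $35j$ that have at least $j$ indices of weight one.

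**Lemma 2.2.** *For each $j$, the vectors $f_S$ with $S\in\mathcal F_j$ generate $\ker\pi$. Each of them belongs to a family of $q$ such vectors with sum zero.*

*Proof.* The generated group contains $f_i-f_{i'}$ and $f_{i''}-f_i-f_{i'}$ whenever $i,i'$ have weight one and $i''$ has weight two. The quotient of $\Lambda$ by these elements is $\mathbb Z_{35q}$. There $35j$ generates the multiples of $35$, since $j$ is coprime to $q$.

A set of weight $35p$ with at least $p$ indices of weight one splits into $p$ blocks of weight $35$: put one such index in each block, pair the remaining ones, and distribute these pairs and the indices of weight two. This applies to $S$. It also applies to its complement, which has at least $m-244\ge q$ indices of weight one. Arrange the $q$ blocks cyclically, with those of $S$ consecutive. The $q$ cyclic shifts of $S$ belong to $\mathcal F_j$ and cover each index $j$ times, so their vectors sum to zero. □

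### (*b*) *The Layers*

We define cube tilings $T_s=\{\nu+c_s(\nu):\nu\in\mathbb Z^3\}$ of $\mathbb R^3$, called *layers*, for $s\in\mathbb Z_{35}$. The vector $c_s(\nu)$, called the *color* of the cube, depends only on $\nu$ modulo $2$. Let $e_1,e_2,e_3$ be the unit vectors, with subscripts modulo three. The symbol $\approx$ means equality within $1/1000$ in each coordinate.

1. **The rod layer $T_0$.** Take $\theta_0\approx(\frac12,\frac12,\frac12)$ and $\theta_j=\theta_0+\beta_je_j$ with $\beta_j\approx\frac12$, for $j=1,2,3$. The color is $\theta_j$ when $\nu_{j-1}$ is odd and $\nu_{j+1}$ is even. In the remaining cases the coordinates of $\nu$ are all even or all odd, and the color is $\theta_0$. Thus three disjoint families of rods slide along their own axes. This is a known cube tiling (see Dutour Sikirić *et al.* 2007).

2. **Six locking layers $A_j^\pm$**, at $s=5,10,\dots,30$. The layer $A_j^\pm$ has a single color $\approx\frac12e_j\pm\frac13e_{j+1}$, whose $j$-th coordinate is exactly that of $\theta_0$.

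3. **Three reference layers $R_j$**, at any three further values of $s$. The layer $R_j$ has four colors $\approx0$, which differ only in their $j$-th coordinate. They are indexed by the parities of $\nu_{j-1}$ and $\nu_{j+1}$.

4. **Twenty-five plain layers**, each with a single color $\approx0$.

Choose the free real parameters so that, together with $1$, they are linearly independent over $\mathbb Q$. Every color except $\theta_0$ involves a parameter that occurs in no other color. It follows that the colors are linearly independent over $\mathbb Z$ in $\mathbb R^3/\mathbb Z^3$. Fix $0<\tau<1/1000$ so that

$$\Big\|\sum_\theta k_\theta\theta-\nu\Big\|_\infty>3\tau\quad\text{for }\nu\in\mathbb Z^3,\ k_\theta\in\mathbb Z,\ 0<\sum_\theta|k_\theta|\le6 ,\tag{2.1}$$

where the sums run over the colors. The tiling to be selected is

$$X^*=\{(u,t):u\in\Lambda,\ t\in T_{\pi(u)}\}.$$

Its points with $t\in\theta_0+2\mathbb Z^3$ are called *loose*. They make up $1/280$ of $X^*$ and will become the rattlers.

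### (*c*) *The Norm*

For nonzero $\ell\in\mathbb Z_{35}$, let $W_\ell$ be the set of differences $t'-t\in[-1,1]^3$ with $t\in T_s$ and $t'\in T_{s+\ell}$ for some $s$. Each such difference determines the two colors involved. Let $O_\ell$ be the union of $W_\ell\cap(-1,1)^3$ and the cubes $v+[-\tau,\tau]^3$ around those $v\in W_\ell$ that involve $\theta_0$. Then $O_{-\ell}=-O_\ell$.

The set $O_\ell$ is a union of at most $280\cdot27$ closed boxes, some of them points. In each coordinate, mark the endpoints of these boxes and the numbers $\pm2$. For $v\in(-2,2)^3\setminus O_\ell$, take the open box bounded by the nearest marks strictly below and above each coordinate of $v$. It misses $O_\ell$. In this way fewer than $31000^3<10^{14}$ open boxes, all disjoint from $O_\ell$, cover $[-1,1]^3\setminus O_\ell$.

Call $S$ *short* if it or its complement has at most two elements, and *long* otherwise. For long $S$ we define concave functions $\chi_S$ on $\mathbb R^3$.

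- For $S\in\mathcal F_j$, put $\chi_S(z)=z_j-1/(2q)$.
- For $1\le\ell\le17$, assign to each of the above boxes its own set $S$ of $35+\ell$ indices of weight one. There are at least $\binom{119}{36}>10^{17}$ such sets. If the box is $\prod(l_j,r_j)$, put $\chi_S(z)=\min_j\min(z_j-l_j,r_j-z_j)$.
- For the complements of all these sets, put $\chi_{S^c}(z)=\chi_S(-z)$. There is no conflict, since the sets already used have fewer than $m/2$ elements.
- For all other long sets, put $\chi_S=-1$.

For $v\in W_\ell$, the construction and (2.1) give two properties.

**(P1)** If $v$ involves $\theta_0$, then $\chi_S(v)<0$ for every long $S$ with $\pi(f_S)=\ell$.

**(P2)** If $v$ does not involve $\theta_0$ and $\|v\|_\infty=1$, then $\chi_S(v)>0$ for some long $S$ with $\pi(f_S)=\ell$.

Given $N\ge1$, put $\phi_S=N\chi_S$ for long $S$, and $\phi_S(z)=-(\|z\|_1-5/4)_+$ for short $S$. For small $\varepsilon>0$, let $K_{N,\varepsilon}$ be the set of $(x,z)\in H\times\mathbb R^3$ satisfying

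$$x(S)\le h_S+\varepsilon\phi_S(z)\ \text{ for all }S,\qquad |z_j|\le1-\varepsilon(|z_{j+1}|-2/5)_+\ \text{ for }j=1,2,3.\tag{2.2}$$

This is a symmetric convex body, which tends to $2Q$ as $N\varepsilon\to0$. We take it as the unit ball.

Call a tiling *admissible* if $\chi_S(v)\le0$ for every contact of long type $S$ and offset $v$. The tiling $X^*$ is admissible, since its offsets are zero when $\pi(f_S)=0$ and lie in $O_{\pi(f_S)}$ otherwise. A nonzero difference of two of its points that lies in $2Q$ either comes from a contact or has some $|z_j|=1$. In neither case is it interior to $K_{N,\varepsilon}$. So $X^*$ is a packing when $N\varepsilon$ is small, and then

$$\rho^*\ge\rho_0.\tag{2.3}$$

## 3. Uniqueness of the Tiling

**Theorem 3.1.** *Every admissible tiling is a translate of $X^*$ or of $-X^*$.*

*Proof. Step 1: slices are periodic.* Consider a contact of type $S\in\mathcal F_j$ with offset $v$. Admissibility gives $v_j\le1/(2q)$. If $v_j<0$, move $z$ in the direction $e_j$ just past the end of the second cube, while staying in the first. The new slice has a contact of type $S$ whose offset has $j$-th coordinate $v_j+1$. So $v_j\in[0,1/(2q)]$ modulo one in both cases.

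By Lemma 2.2, the contact lies on a closed path of $q$ contacts with types in $\mathcal F_j$, within one slice. Their offsets sum to zero, which forces $v_j=0$. The same lemma now shows that in every slice $t_u$ depends only on $s=\pi(u)$. Write it as $t_s$. Each box of Section 2(*c*) is excluded by its own contact type, so

$$t_{s'}-t_s\in O_{s'-s}\quad\text{for }s\ne s'.\tag{3.1}$$

*Step 2: the colors in one slice.* By (3.1) and (2.1), $t_{s'}-t_s$ is within $\tau$ of $\theta'-\theta$ modulo $\mathbb Z^3$ for a unique pair of distinct colors. The congruence is exact unless one of them is $\theta_0$. Let $\omega(s,s')=[\theta']-[\theta]$ in the free abelian group on the colors. By (2.1),

$$\omega(s,s')+\omega(s',s'')=\omega(s,s'').$$

Any two of the elements $\omega(0,s)$ therefore share their positive or their negative term. Pairwise adjacent edges of a bipartite graph form a star, so all these elements share the same term. Hence there are colors $\gamma_s$ and a fixed sign with $\omega(s,s')=\pm([\gamma_{s'}]-[\gamma_s])$.

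Reflecting the tiling if necessary, we may take the sign to be positive in one chosen slice. By (3.1), the layers of $\gamma_{s'}$ and $\gamma_s$ then differ by $s'-s$. After a translation this slice is *standard*: $x_0=0$, and each $t_s$ is congruent modulo $\mathbb Z^3$ to a color of $T_s$, with an error of at most $\tau$ allowed for $\theta_0$ only.

*Step 3: all slices are standard.* Different plain layers have no common wall. So there is a fixed $r>0$ such that a standard slice at $z$ shares the cubes of at least $22$ plain layers with every slice within distance $r$ of $z$. Three shared cubes determine the sign and the translation in Step 2, so these nearby slices are standard too.

It follows that the tiling is $\{(u,t):t\in T'_{\pi(u)}\}$, where $T'_s$ is a cube tiling using the colors of $T_s$ in the above sense. In particular $T'_s=T_s$ for layers with a single color.

*Step 4: the parities.* For a color $\theta$, let $B_\theta\subset\mathbb Z_2^3$ be the set of parities of $\nu$ at which it occurs in Section 2(*b*). Suppose that two cubes in different layers $T'_s$ overlap, and have indices $\nu,\nu'$ and colors $\theta,\theta'$. Then (3.1) and (2.1) give

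$$\nu'-\nu\in B_{\theta'}-B_\theta\pmod 2.\tag{3.2}$$

Write $R'_j$ for the layer in the position of $R_j$. A color of $R_j$ prescribes the parity of $\nu_l$ for each $l\ne j$. Let $\{i,j,l\}=\{1,2,3\}$. By (3.2), overlapping cubes of $R'_i$ and $R'_j$ either both obey or both violate the prescription for $\nu_l$. These layers have no common wall, so their overlap graph is connected. After a translation by an integer vector all the prescriptions are obeyed, and $R'_j=R_j$ for each $j$.

A cube of $T'_0$ with index $\nu$ and color $\theta$ overlaps a cube of each $R_j$. By (3.2), any two coordinates of $\nu$ agree modulo two with some element of $B_\theta$. For each of $\theta_0,\dots,\theta_3$ this implies $\nu\in B_\theta$. So every cube of $T'_0$ is a rod cube of $T_0$, or is within $\tau$ of a cube of $T_0$ of color $\theta_0$. All rod cubes must then be present, since their centers are covered. They meet each remaining cube of $T_0$ on all six facets and so fix its position. Hence $T'_0=T_0$. □

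## 4. The Structure of Dense Packings

We first prove the result for random packings whose law is translation invariant.

**Theorem 4.1.** *There are $N$ and $\varepsilon$, with $N\varepsilon$ as small as we wish, such that the following holds for the unit ball $K_{N,\varepsilon}$. In every stationary random packing of intensity at least $(1-\varepsilon^2)\rho_0$, the $\varepsilon^2$-rattlers account for at least $1/300$ of the intensity.*

Suppose this is false. Then for every $N$ and all small $\varepsilon$ there is a counterexample $X_{N,\varepsilon}$. We derive a contradiction in the next three subsections.

### (*a*) *Passage to the Limit*

For $y:\Lambda\to H$ put $g_S(u)=(y(u+f_S)-y(u))(S)$. A *rigid motion* will mean a map $u\mapsto y_0+Au$ with $A$ skew-symmetric.

**Lemma 4.2.** *If $g_S=0$ for all $|S|\le2$, then $y$ is a rigid motion. Every $g_S$ is a fixed finite linear combination of translates of those with $|S|\le2$. Moreover, a stationary integrable random field $(g_S)$ that obeys all linear identities valid for such fields satisfies*

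$$\sum_{|S|=p}E[g_S]=\binom{m-2}{p-1}\sum_iE[g_{\{i\}}],\qquad 1\le p<m.\tag{4.1}$$

*Proof.* Let $D_i$ be the difference operator in the direction $f_i$, and put $\sigma_{ij}=D_iy_j+D_jy_i$. Then $\sigma_{ii}=2g_{\{i\}}$, and for $i\ne j$,

$$\sigma_{ij}(u)=g_{\{i,j\}}(u)-g_{\{i\}}(u+f_j)-g_{\{j\}}(u+f_i).$$

As in linear elasticity, $2D_iD_jy_l=D_i\sigma_{jl}+D_j\sigma_{il}-D_l\sigma_{ij}$. So $\sigma=0$ makes $y$ affine with skew-symmetric linear part.

Expanding $\prod_{i\in S}(1+D_i)-1$ and using the same identity shows that $g_S$ equals $\frac12\sum_{i,j\in S}\sigma_{ij}$ plus a combination of differences of translates of $\sigma$. This proves the second claim, and gives $E[g_S]=\frac12\sum_{i,j\in S}E[\sigma_{ij}]$. For the full index set the same expansion gives $\sum_{i,j}E[\sigma_{ij}]=0$. Summing over $|S|=p$ yields (4.1). □

Attach to each ordered pair $(x,z),(x',z')$ of points of $X_{N,\varepsilon}$ the *gaps*

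$$g_S=\frac{x'(S)-x(S)-h_S}{\varepsilon},\qquad \xi_j=\frac{z'_j-z_j-1}{\varepsilon},$$

regarded as marks in $[-\infty,\infty]$. Sets with a fixed separation and such marks form a compact metrizable space under local convergence. We may therefore pass to stationary subsequential limits in law and, by Skorokhod's theorem, assume almost sure convergence. Linear identities between gaps pass to finite limits.

In a stationary marked tiling, let $g_S(u)$ be the gap between the tiles containing $(u,0)$ and $(u+f_S,0)$. This field is stationary in $u\in\Lambda$. Inside expectations, $g_S$ means $g_S(0)$, and $\xi_j$ is the gap between the tiles containing $(0,0)$ and $(0,e_j)$. By stationarity, an almost sure statement about these pairs holds for all pairs of tiles sharing a piece of a facet of the same kind.

**Lemma 4.3.** *Along some sequence with $N\to\infty$ and $N\varepsilon\to0$, the marked packings $X_{N,\varepsilon}$ converge to a stationary admissible tiling $Y$. Its gaps $g_S,\xi_j$ are integrable, and for some $b>0$,*

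$$b\sum_{|S|\le2}E[g_S]+\sum_{j=1}^3E[\xi_j]\le0.\tag{4.2}$$

*Proof.* First fix $N$, and choose $\kappa$ so that $K_{N,\varepsilon}\supset2(1-\kappa\varepsilon)Q$ for small $\varepsilon$. The translates of $(1-\kappa\varepsilon)Q$ by $X_{N,\varepsilon}$ do not overlap. They leave uncovered a volume fraction of at most $n\kappa\varepsilon+O(\varepsilon^2)$. A subsequential limit $Y_N$ as $\varepsilon\to0$ is therefore a tiling.

Suppose two tiles of $Y_N$ share a piece of a facet. Before the limit, the corresponding shrunken tiles are separated by a slab of thickness $\varepsilon(g_S+\kappa h_S)/|f_S|$ or $\varepsilon(\xi_j+\kappa)$. Over compact subsets of the relative interiors of finitely many shared pieces, these slabs are eventually disjoint and uncovered. Dividing the uncovered volume by $\varepsilon$ and applying Fatou's lemma gives

$$\sum_Sb_SE[g_S+\kappa h_S]+\sum_jE[\xi_j+\kappa]\le n\kappa.$$

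Here $b_S$ is the area of the facet $S$ of $P$ divided by $2|f_S|\lambda(P)$. All integrands are nonnegative, so the gaps are integrable. Decomposing $P$ into cones over its facets gives $\sum b_Sh_S=n-3$, and the terms in $\kappa$ cancel. Since $b_S$ depends only on $|S|$, equation (4.1) gives (4.2) for $Y_N$, with $b$ depending only on $n$.

For a pair of tiles sharing a piece of a facet, all but one of the inequalities (2.2) eventually hold strictly. The packing condition requires that the remaining one does not. Hence

$$g_S\ge\phi_S(v)\ \text{ for a contact with offset }v,\qquad \xi_j\ge-1.\tag{4.3}$$

In particular $g_S\ge-2$ for $|S|\le2$. By (4.2) and Lemma 4.2, all $E|g_S|$ and $E|\xi_j|$ are bounded independently of $N$. For long $S$, (4.3) then gives $E[\chi_S(v)_+]=O(1/N)$, where $v$ is the offset at the origin.

A subsequential limit $Y$ of $Y_N$ is thus admissible. Fatou's lemma preserves integrability and (4.2). A diagonal choice of $\varepsilon\le N^{-2}$ completes the proof. □

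### (*b*) *The Rigid Frame*

All limits are now taken along the sequence of Lemma 4.3. By Theorem 3.1, $Y$ is a random translate of $\pm X^*$. Reflection preserves the norm, stationarity and the means in (4.2). For the almost sure statements that follow, we may therefore assume that $Y$ is a translate of $X^*$. Undoing this translation, write the point that converges to $a=(u,t)\in X^*$ as

$$(u+\varepsilon y(a),\ t+\varepsilon\zeta(a)),\qquad \varepsilon y(a)\to0,\quad\varepsilon\zeta(a)\to0.$$

The functions $y$ and $\zeta$ need not stay bounded.

A *strain* is a linear functional of finitely many values of $y$ that vanishes whenever $y(u,t)$ is a rigid motion of $u$. A point is *$j$-aligned* if $t_j\equiv(\theta_0)_j$ modulo one. These are the points in the layers $A_j^\pm$, and those in the rod layer whose color is not $\theta_j$.

**Lemma 4.4.** *Almost surely the following hold.*

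*(i) Every strain stays bounded.*

*(ii) Every strain involving only points of plain and reference layers tends to zero.*

*(iii) If $a,a'$ are $j$-aligned and not loose, then $\zeta_j(a')-\zeta_j(a)\to0$.*

*Proof.* We use a fact of linear algebra. If a finitely supported functional vanishes on the common kernel of a family of finitely supported functionals, then it is a finite linear combination of them.

*Step 1: boundedness.* Suppose a function $y:X^*\to H$ has zero gaps on all contacts with $|S|\le2$. By Lemma 4.2 it is a rigid motion on each slice. Slices with a common cube share points over a whole coset of $\ker\pi$, so their rigid motions agree. Nearby slices have a common cube, so $y$ is a single rigid motion. Every strain is therefore a finite combination of these gaps. They have finite limits, which proves (i).

*Step 2: $E[g_S]\ge0$ for $|S|\le2$.* For $\nu\in\mathbb Z^3$, consider the eight slices at $\nu+(\pm\frac1{10},\pm\frac1{10},\pm\frac1{10})$. Call such a slice *good* if its cube in $T_0$ is a rod cube. Six of the eight are good.

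In a good slice, the cubes of the plain and reference layers have centers $\approx\nu$. The other centers are within $l^1$-distance $1.01$ of $\nu$. A contact with $|S|\le2$ joins layers whose indices differ by $1,2,3$ or $4$, so one of the two layers is plain or reference. Hence $\|v\|_1<5/4$, and the gap is nonnegative by (4.3), which persists in the limit for short types.

Fix a plain layer. Exactly one of any $35$ successive points of a slice in the direction $f_S$ lies in this layer. For such a point $(u,t)$, let $\Gamma$ be the sum of the next $35$ gaps, so that

$$\Gamma=\lim\,\big(y(u+35f_S,t)-y(u,t)\big)(S).$$

By stationarity, $E[g_S]$ is the expectation of $\Gamma$ for the tile at the origin, multiplied by the indicator that this tile is in the fixed layer. But $\Gamma$ does not depend on the slice through $(u,t)$, and we may compute it in a good one. Thus $E[g_S]\ge0$, with equality only if all gaps of type $S$ in good slices vanish.

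*Step 3: $E[\xi_j]\ge0$.* We treat $j=1$; the other cases follow by cyclic permutation. Let $a'-a=(x,v)$ with $v_1=1$ and $|v_2|,|v_3|<1$. Assume either that $x=0$, or that $x=f_S$ with $S$ long and $\chi_S(v)>0$. In the second case $g_S$ stays bounded by (i), while $\phi_S\to+\infty$ near $v$. In both cases, only the inequality for $z_1$ in (2.2) can separate the two points. Therefore

$$\liminf\,(\zeta_1(a')-\zeta_1(a))\ge-(|v_2|-2/5)_+.\tag{4.4}$$

For any two points, write $a\preceq a'$ if the left side of (4.4) is nonnegative. This relation is transitive, and (4.4) gives the following instances.

(R1) A point $a$ that is in $A_1^\pm$, or is not 1-aligned, satisfies $a\preceq a'$, where $a'$ has the same $u$ and has index $\nu+e_1$ in place of $\nu$.

(R2) In $A_1^\pm$ we have $(u,t)\preceq(u+f_S,t+e_1)$ for every $S\in\mathcal F_1$.

(R3) Let $t,t'$ be 1-aligned, in different layers, and not of color $\theta_0$. Suppose that $v=t'-t$ has $v_1=1$, $|v_2|<2/5$ and $|v_3|<1$. Then, by (P2), there is an $S$ such that $(u,t)\preceq(u+f_S,t')$ for all $(u,t)\in X^*$.

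Call a set $\{(u,t+ke_1):k\in\mathbb Z\}$ in $A_1^\pm$ an *axis*. We claim that these relations lead from any axis to any other. By (R2) and Lemma 2.2, $u$ can be changed freely within its coset of $\ker\pi$. The last two coordinates of an axis are approximately $(\nu_2\pm\frac13,\nu_3)$.

By (R3) we can pass in both directions between the second coordinates $\nu_2+\frac13$ and $\nu_2+\frac23$. Each such passage offers two choices of third coordinate, because the third coordinates of the two colors differ. This lets us change $\nu_3$ by $\pm1$. We can also pass in both directions between $\nu_2-\frac13$ and $\nu_2+\frac13$ through a cube of color $\theta_2$, after advancing by (R1) to the appropriate parity. This proves the claim.

Next, (R3) places every point of color $\theta_2$ or $\theta_3$ between two points of axes in the order $\preceq$. A point of color $\theta_0$ that is not loose has neighbors of color $\theta_3$ in the directions $\pm e_1$, with the same $u$ and with $v_2=0$. So it too lies between two points of axes. A loose point has neighbors of color $\theta_2$ in these directions, and (4.4) bounds the two gaps below by $-1$.

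Altogether, for every $(u,t)\in X^*$ and all large $k$,

$$\liminf\,\big(\zeta_1(u,t+2ke_1)-\zeta_1(u,t)\big)\ge-2 .$$

By periodicity, the threshold for $k$ is uniform. For the tile at the origin, the left side is a sum of $2k$ successive gaps $\xi_1$. Shifts along $e_1$ do not change the layer at the origin. Taking expectations and letting $k\to\infty$, we obtain

$$E[\xi_1\,I(\text{the origin is in layer }s)]\ge0\quad\text{for every }s.\tag{4.5}$$

*Step 4: equality.* By (4.2), equality holds in Step 2 and in (4.5).

Thus all gaps with $|S|\le2$ vanish in good slices. The good slices at one $\nu$ share a cube. Some good slice at $\nu$ also shares a cube with one at $\nu+e_1$: take a rod cube of color $\theta_2$ if $\nu_1$ is odd, and of color $\theta_3$ if $\nu_1$ is even. The same holds cyclically for $e_2$ and $e_3$. The argument of Step 1 therefore applies to the union of the good slices. This union contains all points of the plain and reference layers, which proves (ii).

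The gaps along axes are nonnegative by (R1), so they vanish by equality in (4.5). Hence $\preceq$ holds in both directions along each axis. By Step 3 it then holds in both directions between any two 1-aligned points that are not loose. This proves (iii). □

### (*c*) *A Derivation of the Main Theorem*

*Proof of Theorem 4.1.* Let $a_0=(u,t)$ be loose. Choose points $a_\pm\in X^*$ over $u\pm f_1$; they lie in plain or reference layers. Put

$$y'=\tfrac12\big(y(a_+)+y(a_-)\big).$$

For each $j$, let $\zeta'_j$ be the value of $\zeta_j$ at a fixed $j$-aligned point that is not loose. Move the point converging to $a_0$ to $(u+\varepsilon y',t+\varepsilon\zeta')$. The displacement tends to zero.

We check that its difference from any other point violates one of the inequalities (2.2) by at least $\varepsilon/20$. Only the finitely many $a\in X^*$ with $a-a_0=(x,v)\in2Q$ need attention. If $x=f_S$, the new gap $(y(a)-y')(S)$ is a strain.

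- Suppose that $x=f_S$ with $S$ short. Then $a$ is in a plain or reference layer, so the new gap tends to zero by Lemma 4.4(ii). Each $|v_j|$ is close to $1/2$, so $\phi_S(v)<-1/5$.

- Suppose that $x=f_S$ with $S$ long, and that $\pi(x)\ne0$ or $v=0$. Then $\chi_S(v)<0$, by (P1) or by the definition of $\chi_S$. So $\phi_S\to-\infty$ near $v$, while the new gap stays bounded by Lemma 4.4(i).

- Otherwise $\pi(x)=0$ and $v\ne0$. By the form of $T_0$, the vector $v$ is either $(\pm1,\pm1,\pm1)$ or $\pm e_j+\beta e_{j+1}$ with $|\beta|\approx\frac12$. In the first case take $j=1$. The point $a$ is $j$-aligned and not loose. By Lemma 4.4(iii), the new difference has $|z_j|=1+o(\varepsilon)$, whereas $|v_{j+1}|-2/5>0.09$.

The functions in (2.2) are uniformly Lipschitz, since $N\varepsilon\to0$. So all distances from the new position are eventually at least $1+c\varepsilon\ge1+\varepsilon^2$ for some $c>0$.

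Every loose point is therefore the limit of points that are eventually $\varepsilon^2$-rattlers. By Fatou's lemma, the intensity of rattlers has lower limit at least $\rho_0/280$. The total intensity tends to $\rho_0$. This contradicts the choice of $X_{N,\varepsilon}$. □

*Proof of Theorem 1.1.* Take $K=K_{N,\varepsilon}$ from Theorem 4.1, with $N\varepsilon$ small enough for (2.3), and put $\eta=\varepsilon^2$. Let $X$ have density greater than $(1-\eta)\rho^*$. Repeat $X\cap[-L/2,L/2]^n$ periodically, leaving corridors of fixed width, and apply a uniform random shift. Theorem 4.1 applies for large $L$. Apart from $O(L^{n-1})$ points near the boundary, its rattlers in one period are rattlers of $X$. This proves the assertion for $K$.

Now choose a smooth, strictly convex, symmetric body $K'$ with $K\subset K'\subset(1+\gamma)K$. A packing for $K'$ is a packing for $K$, and $\rho^*(K')\ge(1+\gamma)^{-n}\rho^*(K)$. For small $\gamma$, an $\eta$-rattler for $K$ is an $\eta/2$-rattler for $K'$. The assertion thus holds for $K'$ with $\eta/2$ in place of $\eta$. □

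*Proof of Corollary 1.2.* In a packing of density $\rho^*$, choose a maximal set of $\eta$-rattlers at mutual distance at least two. A ball of radius two contains at most $5^n$ points of the packing, so the chosen set has lower proportion at least $5^{-n}/300$. Move each chosen point to its free position. The result is a packing of the same density, in which these points have nearest neighbor distance at least $1+\eta$.

Take $\lceil M/k\rceil$ of its points in a smallest centered cube, whose side satisfies $L^n\sim M/(k\rho^*)$. Repeat each point $k$ times, discard the surplus and rescale to the unit cube. Then every $d_{i,k}$ is at least $1/L$, and a positive proportion are at least $(1+\eta)/L$. An arbitrarily small perturbation makes the points distinct. □

## 5. A Probabilistic Lower Bound

### (*a*) *The Parallel Volume*

For a nonempty subset $D$ of the torus, let $D_r$ be the set of points at distance less than $r$ from $D$. The following concavity property goes back to Kneser (1951). We give the short proof for an arbitrary norm.

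**Lemma 5.1.** *The volume $\lambda(D_r)$ is a concave function of $r^n$.*

*Proof.* By monotone approximation we may assume that $D$ is finite. Lift it to a periodic set, and assign each point of $\mathbb R^n$ to its nearest site, breaking ties lexicographically. By the triangle inequality, each cell is star-shaped about its site $a$. Let $R_a$ be its radial function, measured in the norm, and let $\mu$ be the normalized cone measure on the unit sphere. Then

$$\lambda(D_r)=V\sum_{a\in D}\int\min(r^n,R_a^n)\,d\mu ,$$

which is concave in $r^n$. □

### (*b*) *A Derivation of the Lower Bounds*

The link between pressure and free volume used below is a form of the contact theorem; compare Hoover *et al.* (1972).

*Proof of Theorem 1.3.* Given $D=\{X_2,\dots,X_M\}$, the point $X_1$ is uniform on the complement of $D_1$. By Lemma 5.1, the function $F(s)=\Pr(d_{1,1}^n<1+s)$ is concave on $s\ge0$, and $F(0)=0$.

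Put $r=(1+s)^{1/n}$, and let $J$ count the pairs at distance less than $r$. Before conditioning, the difference vectors of two distinct pairs are independent and uniform. So for fixed $M$ and $L$ we have $\Pr(J\ge1)=O(s)$ and $\Pr(J\ge2)=O(s^2)$. Consequently

$$MF(s)=2\Pr(J\ge1)+O(s^2)=2\Big(1-\frac{\Psi(r)}{\Psi(1)}\Big)+O(s^2).$$

Thus $\Psi'(1+)$ exists and $F'(0+)=2(Z-1)$. Concavity gives $Z>1$ and $F(s)\le2(Z-1)s$. Hence $d_{1,1}^n-1$ stochastically dominates a uniform variable on $[0,1/(2(Z-1))]$, which proves the inequality in (i). For $M=2$ in the maximum norm, $d_{1,1}^n$ is uniform on $[1,(L/2)^n]$, and equality holds.

For (ii), apply Theorem 1.1 to the periodic extension of the configuration. With probability at least $1/300$, the point $X_1$ is an $\eta$-rattler. It then lies in $G_1$, where $G$ is the complement of $D_{1+\eta}$. Lemma 5.1 gives $\lambda(G_{\eta/2})\ge(\eta/2)^n\lambda(G_1)$, and $G_{\eta/2}$ is disjoint from $D_{1+\eta/2}$. By conditional uniformity,

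$$\Pr(d_{1,1}\ge1+\eta/2)\ge\frac{(\eta/2)^n}{300}.$$

Since $d_{1,1}\ge1$, the claim follows. □

The range of densities in (ii) includes arbitrarily large pressures. Indeed, for each large $M$ the greatest density of a packing on a torus exceeds $(1-\eta)\rho^*$. As $L$ decreases to the corresponding value, $\log\Psi(1)\to-\infty$, so $Z$ is unbounded.

## 6. Discussion

### (*a*) *Possible Improvements*

The dimension $260$ and the proportion $1/300$ were chosen to keep the proof short, and the compactness argument gives no explicit value of $\eta$. We do not know the least dimension in which rattlers can be forced, or whether their proportion can approach one.

Theorem 1.1 leaves the Euclidean and $l^p$ cases of (1.2) undecided. It shows that a proof for them in high dimensions must use more than symmetry, smoothness and strict convexity of the ball. The same applies to any proof of Torquato's upper bound that reaches close packing.

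### (*b*) *Applications*

Theorem 1.3(i) turns deterministic upper bounds on nearest neighbor distances into lower bounds on the pressure. For $\alpha=n$ it reads

$$E[d_{i,1}^n]\ge1+\frac1{4(Z-1)}.$$

For Euclidean hard discs with area fraction $\varphi$, the theorem of Fejes Tóth (1965) quoted in Section 1 gives $\varphi E[d_{i,1}^2]\le\varphi_c$, where $\varphi_c=\pi/\sqrt{12}$. Hence

$$Z\ge1+\frac{\varphi}{4(\varphi_c-\varphi)}$$

for every equilibrium system of discs on a torus as above. This is an explicit bound, valid at all densities and particle numbers, for the divergence of the pressure studied by Fisher (1965).
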